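# The Minimax Dynamic Regret of Safe Distributed Online Optimization for Non-convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ agents minimizes a time-varying non-convex function on $\mathbb R^d$ from local gradients, without ever violating a set of unknown linear constraints. Chang, Chaudhary, Kalathil and Shahrampour posed this problem for losses that become convex after a coordinatewise reparameterization. We show that for $d\ge2$ their hypotheses force the losses to be convex, and we solve the problem without the hypothesis responsible. For a long enough horizon $T$ and comparators of path-length $C$, the minimax regret on every connected network is, up to logarithmic factors,
$$(mT)^{2/3}(1+C)^{1/3}+(mT)^{\frac{k}{k+2}}+(mT)^{\frac{k+1}{k+3}}C^{\frac{2}{k+3}},$$
with $k=d-1$. The same formula with $k=d$ is the minimax regret for weakly convex losses, a class containing all smooth non-convex losses. The lower bound needs only one linear constraint, which may be known. Thus a single safety constraint destroys the $\sqrt T$ rate of hidden-convex learning, and hidden convexity then saves exactly one dimension.

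## I. Introduction

In online optimization, a learner picks an action $x_t$ in each round $t\in[T]$ and pays a loss $f_t(x_t)$ selected by an adversary. Its performance is compared with that of a sequence $u_1,\dots,u_T$ of feasible points whose *path-length* is bounded:
$$\sum_{t=2}^T\|u_t-u_{t-1}\|\le C. \tag{1}$$
The case $C=0$ gives static regret. Another standard choice is the sequence of per-round minimizers, whose path-length is denoted $C_T^*$. For convex losses, the optimal regret under (1) is $\Theta(\sqrt{T(1+C)})$ [2], [3].

Gradients also suffice to compete with global optima for some non-convex losses. A loss is *hidden convex* if $f_t=\tilde f_t\circ q$, where $\tilde f_t$ is convex and $q$ is an unknown change of variables. Suppose $q$ acts coordinatewise and maps the feasible set onto a convex set. Then online gradient descent (OGD) has static regret $O(T^{2/3})$ [4], a bound recently sharpened to $O(\sqrt T)$ [5].

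### A. Safe Distributed Non-convex Optimization

Chang et al. [1] asked whether such guarantees survive two further requirements.

(i) **Distributed feedback.** The loss is $f_t=\sum_{i=1}^m f_{i,t}$, and agent $i$ sees only the gradient of $f_{i,t}$ at its own action. Agent $j$ is nevertheless judged on the whole sum:
$$\mathbf{Reg}_{j,T}=\sum_{t=1}^T\big(f_t(x_{j,t})-f_t(u_t)\big). \tag{2}$$

(ii) **Safety.** Every action must satisfy $Ax\le b$, where $A$ is unknown and is observed through noise.

They obtained regret $\tilde O(T^{2/3}(1+C_T^*))$. The difficulty is that the constraints are linear in $x$, while the losses are convex in $q(x)$, so the image of the safe set is in general not convex. Assumption 6 of [1] avoids this by requiring $q$ to send every compact convex subset of the safe set to a convex set. For $d\ge2$, only affine maps satisfy that assumption (Proposition 1). The problem was therefore left open for every nonlinear $q$, including the quadratic and exponential maps that motivate it.

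### B. Contributions

Define
$$\mathcal R_k(N,C)=N^{2/3}(1+C)^{1/3}+N^{\frac{k}{k+2}}+N^{\frac{k+1}{k+3}}C^{\frac{2}{k+3}}. \tag{3}$$

1) We give a safe distributed algorithm with expected regret $\tilde O(\mathcal R_{d-1}(mT,C))$ for hidden-convex losses and $\tilde O(\mathcal R_d(mT,C))$ for weakly convex losses (Theorem 3). It does not know $q$ and makes no assumption on the image of the safe set.

2) We prove matching lower bounds in every dimension (Theorem 4). They apply to *every* coordinatewise $q$ with non-vanishing second derivatives and use a single constraint. They hold even if the agents know $q$ and $A$ and communicate instantly.

3) It follows that, for large $T$, neither learning the constraints nor the network topology affects the rate: the network performs like one learner with horizon $mT$. For hidden-convex losses, the static exponent is $\max\{\frac23,\frac{d-1}{d+1}\}$, and a guarantee $\tilde O(T^{2/3}(1+C))$ is possible exactly when $d\le4$ (Corollary 5).

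All proofs are in the Appendix.

## II. Related Literature

**I) Safe Online Optimization.** For convex losses and unknown linear constraints, Chaudhary and Kalathil [6] explore first and then optimize, with regret $\tilde O(T^{2/3})$. Chang et al. [1] extended this scheme to networks and dynamic regret, and our estimation phase is a variant of theirs. Hutchinson, Chen and Alizadeh [7] reached $\tilde O(\sqrt T)$ for a single agent with convex, fully observed losses.

**II) Hidden Convexity.** Amid and Warmuth [8] related reparameterized gradient flow to mirror flow. The discrete-time analyses [4], [5] need the feasible set to be convex in both coordinate systems. Barakat et al. [5] also show that OGD can fail for certain non-coordinatewise maps. Our obstruction is different: it applies to all algorithms, and to the very maps for which OGD succeeds on a box.

**III) General Non-convex Losses.** When the entire loss is revealed, $\tilde O(\sqrt T)$ static regret is attainable [9], [10]. Héliou et al. study inexact loss models [11] and function-value feedback [12]. With gradient feedback, [13] and [14] measure stationarity rather than global regret. We know of no earlier tight global regret bound for smooth or weakly convex losses with one gradient per round.

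| Reference | Losses | Feasible set | Regret |
|---|---|---|---|
| [7] | convex | unknown polytope | $\tilde O(\sqrt T)$, static |
| [5] | hidden convex | known, with convex image | $O(\sqrt T)$, static |
| [1] | hidden convex ($q$ affine if $d\ge2$) | unknown polytope | $\tilde O(T^{2/3}(1+C_T^*))$ |
| **This work** | hidden convex | unknown polytope | $\tilde\Theta(\mathcal R_{d-1}(mT,C))$ |
| **This work** | weakly convex | unknown polytope | $\tilde\Theta(\mathcal R_d(mT,C))$ |

**Remark 1.** The algorithm borrows several tools: hierarchies of exponential-weights learners [15], [16], fixed share [17], bonuses propagated through a layered graph [18], a delay-adapted importance weight [19], and gradients at a random point of a segment [20]. The new step is to combine these so that comparing two regions at distance $s$ costs only $O(s^2)$ and uses an estimate of size only $O(s)$. The first two lower bounds adapt the revealing-action argument [21] and the hidden-bump argument [22].

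## III. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal K}$ for the projection onto $\mathcal K$, and $e_j$ for the $j$-th basis vector. Actions lie in $\mathcal B=[-1,1]^d$. The symbols $O$ and $\Omega$ hide factors depending on $d$ and on the constants in Assumptions 1–5, and in the lower bound also on $q$. They never hide a dependence on $m$, $T$, $C$ or the network. A tilde also hides logarithmic factors.

### B. Protocol and Network Structure

The agents are the vertices of a connected undirected graph of diameter $D_G$. Put $D=D_G+1$.

In round $t$, the adversary first chooses the losses $f_{i,t}$ and a safe comparator $u_t$, subject to (1). It may use everything that happened in earlier rounds. Each agent $i$ then plays $x_{i,t}\in\mathcal B$, possibly at random. It observes $\nabla f_{i,t}(x_{i,t})$ and $Ax_{i,t}+\zeta_{i,t}$, and exchanges one message with each neighbor.

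This protocol covers every comparator sequence fixed in advance, as well as the per-round minimizers. An adversary that ignores the agents' actions is called *oblivious*.

### C. Convexity-Preserving Reparameterizations

**Proposition 1.** *Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be convex with non-empty interior. Let $q$ be a $C^2$ diffeomorphism on $\mathcal X$ with diagonal Jacobian. If $q$ maps every compact convex subset of $\mathcal X$ to a convex set, then $q$ is affine.*

Assumptions 3 and 6 of [1] imply these hypotheses. For $d\ge2$, the losses covered by Theorem 5 of [1] are therefore convex.

## IV. Safe Set Estimation

### A. Assumptions

**Assumption 1.** The safe set is $\mathcal X^s=\{x\in\mathcal B:Ax\le b\}$. The vector $b\in\mathbb R^n$ is known, and the rows of $A$ have norm at most $L_A$.

**Assumption 2.** Given the past and the current actions, the noise vectors $\zeta_{1,t},\dots,\zeta_{m,t}$ are independent. Their entries are centered and $R$-sub-Gaussian, with $R>0$.

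**Assumption 3.** The agents know a point $x^s\in\mathcal B$ and the vector $b^s=Ax^s$, and $\Delta^s=\min_i(b_i-b_i^s)>0$.

### B. Explore and Estimate

Fix an integer $h\ge1$, the accuracy $\varepsilon=4^{-h}$, and a failure probability $\delta$. Set
$$\gamma=\min\{1,\Delta^s/L_A\},\qquad N_0=\left\lceil\frac{32d^2R^2\log(2nd/\delta)}{m(\gamma\Delta^s\varepsilon)^2}\right\rceil .$$

**Algorithm 1 (constraint estimation).**

1. For each $j\in[d]$, fix a sign $\sigma_j$ with $x^s+\gamma\sigma_je_j\in\mathcal B$. Every agent plays this point $N_0$ times.
2. For $D_G$ rounds, the agents play $x^s$ and relay their sample means.
3. Let $\bar a_j$ be the network-wide mean observation at the $j$-th point. Every agent forms the matrix $\hat A$ with columns $(\bar a_j-b^s)/(\gamma\sigma_j)$ and the polytope
$$\hat{\mathcal X}=\{x\in\mathcal B:\ b^s+\hat A(x-x^s)\le b-\tfrac12\varepsilon\Delta^s\mathbf 1\}.$$

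**Lemma 2.** *Algorithm 1 plays only safe actions, and $x^s\in\hat{\mathcal X}$. With probability at least $1-\delta$,*
$$\varepsilon x^s+(1-\varepsilon)\mathcal X^s\subseteq\hat{\mathcal X}\subseteq\mathcal X^s. \tag{4}$$

## V. Dynamic Regret Upper Bound

We treat two classes of losses, each with its own *effective dimension* $k$. In both, $f_{i,t}$ is $C^1$ on $\mathcal B$ and $\|\nabla f_{i,t}\|\le G$.

**Assumption 4 (weakly convex, $k=d$).** Each function $f_{i,t}+\frac\kappa2\|\cdot\|^2$ is convex on $\mathcal B$, where $\kappa>0$.

**Assumption 5 (hidden convex, $k=d-1$).** We have $d\ge2$ and $f_{i,t}=\tilde f_{i,t}\circ q$, with $\tilde f_{i,t}$ convex on $q(\mathcal B)$. The unknown map $q(x)=(q_1(x_1),\dots,q_d(x_d))$ is $C^2$, with $1/W\le q_j'\le W$ and $|q_j''|\le W$.

Under Assumption 5, every loss $f$ satisfies
$$f(y)-f(u)\le\sum_{j=1}^d\partial_jf(y)\,\frac{q_j(y_j)-q_j(u_j)}{q_j'(y_j)}\le\langle\nabla f(y),y-u\rangle+\frac{GW^2}{2}\|y-u\|^2. \tag{5}$$
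So the losses are also weakly convex, with $\kappa=GW^2$. When only Assumption 4 is in force, we set $W=1$ in the parameters below. Throughout, $\nu=\max\{k,3\}$.

**Cells.** Let $s_l=2^{-l}$ for $0\le l\le h$. A *cell* of level $l$ is a pair $v=(l,z)$ with center $z\in s_l\mathbb Z^d$ such that
$$Q_v=\{x\in\mathcal B:\|x-z\|_\infty\le s_l\},\qquad \mathcal K_v=Q_v\cap\hat{\mathcal X}\ne\emptyset .$$
The root is $o=(0,0)$. A cell is *terminal* if $l=h$. Under Assumption 5, it is also terminal if $Q_v\subseteq\hat{\mathcal X}$. The *children* of a non-terminal cell $v$ are the cells $w$ of the next level with $\mathcal K_w\cap\mathcal K_v\ne\emptyset$. A cell may have several parents. Let $\mathcal V_l$ be the set of level-$l$ cells reachable from the root.

**States.** A state $\theta$ assigns to each non-terminal cell a distribution $\pi(\cdot|v)$ on its children, and to each terminal cell a point $y(v)\in\mathcal K_v$. The distributions define a random walk that stops at a terminal cell. A *sample below $v$* is the point $y(w)$, where $w$ is the endpoint of a walk started at $v$.

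Number the rounds after Algorithm 1 as $t=1,2,\dots$. The state $\theta_t=(\pi_t,y_t)$ incorporates the feedback of all agents from rounds before $t$. In round $t$, the agents act on the delayed state
$$\bar\theta_t=(\bar\pi_t,\bar y_t)=\theta_{\max\{1,t-D_G\}},$$
which all of them can compute by then. All walks and samples in round $t$ use $\bar\theta_t$. The parameters are
$$\omega_l=\frac{4^l}{\sum_{j=0}^h4^j},\qquad \eta_l=m\varepsilon^2s_l^{\nu-4},\qquad \Lambda=1+2W^4,\qquad c_0=(144\,d\,7^d+2\Lambda)G^2 .$$

**Algorithm 2 (distributed safe multiscale descent).** Run Algorithm 1. Initialize $\theta_1$ with uniform distributions and $y_1(v)=\Pi_{\mathcal K_v}[0]$. In each round $t$, every agent $i$ performs the following steps with its own independent randomness.

1. *Select a cell $v_i$.* With probability $1-\varepsilon$, draw $l\sim\omega$ and walk from the root for $l$ steps, stopping early at a terminal cell. With probability $\varepsilon$, draw a uniform non-empty level and a uniform cell of $\mathcal V_l$ at that level. Let $\rho_t(v)$ be the overall probability of selecting $v$.

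2. *Play.* If $v_i$ is terminal, play $x_{i,t}=\bar y_t(v_i)$ and record $v_i$ and the gradient. Otherwise, draw a child $w_i\sim\bar\pi_t(\cdot|v_i)$, a sample $Y$ below $w_i$, and an independent sample $Y'$ below $v_i$. Play a uniform point $x_{i,t}$ of the segment $[Y,Y']$. With $l$ the level of $v_i$, record $v_i$, $w_i$ and
$$Z_i=6\sqrt d\,Gs_l+\langle\nabla f_{i,t}(x_{i,t}),Y-Y'\rangle .$$

3. *Communicate.* Forward all new records to the neighbors.

Once all records of round $t$ have arrived, each agent computes $\theta_{t+1}$. For $v\in\mathcal V_l$, define the *bonus*
$$\beta_t(v)=\frac{c_0s_l^2\eta_l}{m\rho_t(v)} .$$
Let $\Gamma_t(v)$ be the expected total bonus along a walk from $v$, including $v$ itself. At a terminal cell, set
$$\hat g_t(v)=\frac1m\sum_i\frac{\mathbb 1\{v_i=v\}\nabla f_{i,t}(x_{i,t})}{\rho_t(v)},\qquad y_{t+1}(v)=\Pi_{\mathcal K_v}\big[y_t(v)-s_l^2\eta_l\,\hat g_t(v)\big].$$
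At a non-terminal cell, set
$$\hat g_t(v,w)=\frac1m\sum_i\frac{\mathbb 1\{v_i=v,\,w_i=w\}\,Z_i}{\rho_t(v)\max\{\pi_t(w|v),\bar\pi_t(w|v)\}},$$
$$\pi'(w)\propto\pi_t(w|v)\,e^{-\eta_l(\hat g_t(v,w)-\Gamma_t(w))},\qquad \pi_{t+1}(\cdot|v)=\big(1-\tfrac1T\big)\pi'+\tfrac1T\,\mathrm{Unif}.$$

The inner product in $Z_i$ is an unbiased estimate of $f_{i,t}(Y)-f_{i,t}(Y')$. The segment is safe because the constraints are convex in $x$. By weak convexity, playing on it costs only $O(s_l^2)$, so level $l$ can be tested with probability about $\varepsilon/s_l^2$.

Hidden convexity enters in one place. Since $q$ maps boxes to boxes, OGD works on any cell contained in $\hat{\mathcal X}$. Only cells on the boundary need refining, which saves one dimension.

**Theorem 3.** *Suppose Assumptions 1–3 hold, together with Assumption 4 or 5. Let $T\ge2$ and $0<\delta\le1/(mT)$. With probability at least $1-\delta$, every action of Algorithm 2 is safe. For every $C\ge0$, every adversary obeying (1), and every agent $j$,*
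$$\mathbb E\,\mathbf{Reg}_{j,T}\le O\Big(h^3\log\tfrac{nT}{\delta}\Big)\,\big(1+mD\sqrt\varepsilon\big)\Big(mT\varepsilon+\varepsilon^{-2}+\varepsilon^{-k/2}+C\varepsilon^{-(\nu+1)/2}\Big). \tag{6}$$
*In particular, if*
$$T\ge(1+C)(mD)^{\nu+3}, \tag{7}$$
*then a choice of $h$ depending only on $mT$, $C$ and $k$ gives $\mathbb E\,\mathbf{Reg}_{j,T}\le\tilde O(\mathcal R_k(mT,C))$.*

**Remark 2.** With this choice there are $O((mT)^{k/(k+2)})$ cells. A round requires $O(1)$ passes over them and at most $m$ projections onto polytopes. Each link carries at most $m$ records per round in each direction, each consisting of $O(d)$ numbers. No non-convex optimization oracle is used.

## VI. Dynamic Regret Lower Bound

Unsafe actions can have negative regret, so a lower bound in expectation must limit their probability. Call an algorithm *safe* if, with probability at least $1-1/(mT)$, all its actions are safe. Algorithm 2 is safe in this sense.

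**Theorem 4.** *Suppose (7) holds and $mT$ exceeds a constant. Consider either of the following settings.*

- *Assumption 4 holds and $\mathcal X^s=\mathcal B$.*
- *Assumption 5 holds for any fixed $q$ such that no $q_j''$ vanishes on $[-1,1]$. The only constraint is $\langle a,x\rangle\le\frac12$, where $a_j=\operatorname{sgn}(q_j'')/(2d)$ for $j<d$ and $a_d=\operatorname{sgn}(q_d'')$.*

*For every safe algorithm, some adversary obeying (1) forces*
$$\max_j\ \mathbb E\,\mathbf{Reg}_{j,T}=\Omega(\mathcal R_k(mT,C)).$$
*This holds even if the agents know $q$ and $a$ and share all observations instantly, and even for losses with bounded Hessians. Moreover:*

*(a) The first term of (3) is forced by an oblivious adversary whose comparators are the per-round minimizers.*

*(b) The second term is forced by an oblivious adversary with a fixed comparator.*

*(c) For $k\ge3$, regret $\Omega((mT)^{1-2/k})$ is forced by a loss that never changes, so that $C_T^*=0$.*

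For example, take $q_j(x)=e^x$ and one agent. On the box, OGD has regret $O(\sqrt T)$ [5]. After adding one known budget constraint with positive coefficients, the optimal static regret becomes $\tilde\Theta(T^{\max\{2/3,(d-1)/(d+1)\}})$.

**Corollary 5.** *Fix the network, consider hidden-convex losses, and let $T$ be large.*

1. *If $d\le4$, Algorithm 2 tuned for $C=0$ has expected regret $\tilde O(T^{2/3}(1+C))$ for all $C$ simultaneously. When $C$ is known and (7) holds, the minimax regret is $\tilde\Theta(T^{2/3}(1+C)^{1/3})$. This rate is also minimax against per-round minimizers with $C_T^*\le C$.*
2. *If $d\ge5$, no safe algorithm guarantees $\tilde O(T^{2/3}(1+C))$.*
3. *If $d\ge8$, no safe algorithm guarantees even $\tilde O(T^{2/3}(1+C_T^*))$.*

## Conclusion

We determined the minimax dynamic regret of safe distributed optimization from gradients, for hidden-convex and for weakly convex losses. The rate is governed by the mismatch between the geometry of the losses and that of the constraints. Estimating the constraints and communicating over the network change it only by logarithmic factors.

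The bounds hold in expectation, their constants are exponential in $d$, and the optimal tuning uses $C$. We have not optimized condition (7). Two finer questions remain open when $k\ge4$. The third term of (3) is proved necessary only for adaptive adversaries, and the exact rate against per-round minimizers may be smaller than (3).

## References

[1] T.-J. Chang, S. Chaudhary, D. Kalathil, S. Shahrampour, "Dynamic regret analysis of safe distributed online optimization for convex and non-convex problems," arXiv:2302.12320. Statements and numbering refer to the February 2023 version.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," ICML, 2003.

[3] L. Zhang, S. Lu, Z.-H. Zhou, "Adaptive online learning in dynamic environments," NeurIPS, 2018.

[4] U. Ghai, Z. Lu, E. Hazan, "Non-convex online learning via algorithmic equivalence," NeurIPS, 2022.

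[5] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis, "Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback," arXiv:2605.26373, 2026.

[6] S. Chaudhary, D. Kalathil, "Safe online convex optimization with unknown linear safety constraints," AAAI, 2022.

[7] S. Hutchinson, T. Chen, M. Alizadeh, "Optimistic safety for online convex optimization with unknown linear constraints," arXiv:2403.05786, 2024.

[8] E. Amid, M. Warmuth, "Reparameterizing mirror descent as gradient descent," NeurIPS, 2020.

[9] W. Krichene, M. Balandat, C. Tomlin, A. Bayen, "The Hedge algorithm on a continuum," ICML, 2015.

[10] A. Suggala, P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," ALT, 2020.

[11] A. Héliou, M. Martin, P. Mertikopoulos, T. Rahier, "Online non-convex optimization with imperfect feedback," NeurIPS, 2020.

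[12] A. Héliou, M. Martin, P. Mertikopoulos, T. Rahier, "Zeroth-order non-convex learning via hierarchical dual averaging," ICML, 2021.

[13] E. Hazan, K. Singh, C. Zhang, "Efficient regret minimization in non-convex games," ICML, 2017.

[14] K. Lu, L. Wang, "Online distributed optimization with nonconvex objective functions: Sublinearity of first-order optimality condition-based regret," IEEE Trans. Automatic Control, vol. 67, no. 6.

[15] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," COLT, 2017.

[16] T. Koren, R. Livni, Y. Mansour, "Bandits with movement costs and adaptive pricing," COLT, 2017.

[17] M. Herbster, M. Warmuth, "Tracking the best expert," Machine Learning, 1998.

[18] H. Luo, C.-Y. Wei, C.-W. Lee, "Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses," NeurIPS, 2021.

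[19] T. Jin, T. Lancewicki, H. Luo, Y. Mansour, A. Rosenberg, "Near-optimal regret for adversarial MDP with delayed bandit feedback," NeurIPS, 2022.

[20] A. Cutkosky, H. Mehta, F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," ICML, 2023.

[21] N. Cesa-Bianchi, G. Lugosi, G. Stoltz, "Regret minimization under partial monitoring," Mathematics of Operations Research, 2006.

[22] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

## Appendix

### A. Preliminaries

**Proof of Proposition 1.** On a small open box inside $\mathcal X$, each $q_j$ depends only on $x_j$, and $q_j'\ne0$. The image of a segment is convex and has finite length, so it lies on a line.

Fix $i\ne j$ and $\lambda=\pm1$. The curve $\tau\mapsto q(x+\tau(e_i+\lambda e_j))$ therefore has parallel velocity and acceleration at $\tau=0$. This means $q_i'q_j''=\lambda q_j'q_i''$. Since this holds for both signs, $q_i''=q_j''=0$. The Jacobian is thus locally constant on the connected interior of $\mathcal X$, and $q$ is affine. ∎

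### B. Safe Distributed Set Estimation

**Proof of Lemma 2.** The exploratory points are safe because $\gamma L_A\le\Delta^s$. The inclusion $x^s\in\hat{\mathcal X}$ follows from the definition.

Each entry of $\hat A-A$ is sub-Gaussian with variance proxy $R^2/(\gamma^2mN_0)$. By a union bound, with probability at least $1-\delta$ all entries have absolute value at most $\varepsilon\Delta^s/(4d)$. Since $\|x-x^s\|_1\le2d$ on $\mathcal B$, this event gives
$$\|(\hat A-A)(x-x^s)\|_\infty\le\varepsilon\Delta^s/2\qquad\text{for all }x\in\mathcal B.$$
Hence $\hat{\mathcal X}\subseteq\mathcal X^s$. For $u\in\mathcal X^s$, the point $u'=\varepsilon x^s+(1-\varepsilon)u$ satisfies $Au'\le b-\varepsilon\Delta^s\mathbf 1$, so $u'\in\hat{\mathcal X}$. ∎

### C. Upper Bound

Put $F_t=f_t/m$, and let $L_t(v)$ be the mean of $F_t$ at a sample below $v$. The expectation $\mathbb E_t$ conditions on the past and on the losses and comparator of round $t$.

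**Lemma 6.** *A non-terminal cell has between $1$ and $7^d$ children. Any two samples below a level-$l$ cell are within distance $6\sqrt d\,s_l$. Also, $|\mathcal V_l|=O(s_l^{-k})$.*

*Proof.* The cells of each level cover $\hat{\mathcal X}$, so a child exists. Its center is within $3s_{l+1}$ of its parent's center in $\|\cdot\|_\infty$, which leaves at most $7^d$ choices. By backward induction on $l$, every sample below a level-$l$ cell is within $3s_l$ of its center in $\|\cdot\|_\infty$. This gives the distance bound.

The count is immediate when $k=d$. Under Assumption 5, the box $Q_v$ of a non-terminal cell meets both $\hat{\mathcal X}$ and its complement, so it meets $\partial\hat{\mathcal X}$. By following an outer normal, every point of $\partial\hat{\mathcal X}$ is seen to be the projection onto $\hat{\mathcal X}$ of a point of $\partial[-2,2]^d$. The projection is $1$-Lipschitz, so $O(s_l^{1-d})$ balls of radius $s_l$ cover $\partial\hat{\mathcal X}$. Each ball meets $O(1)$ boxes of level $l$. Thus level $l$ has $O(s_l^{1-d})$ non-terminal cells, and $\mathcal V_{l+1}$ consists of their children. ∎

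**Lemma 7.** *For every round $t$, cell $v$ and agent $j$,*
$$0\le\Gamma_t(v)\le O(h),\qquad \Gamma_t(o)=O(h\varepsilon),\qquad \mathbb E_tF_t(x_{j,t})\le L_t(o)+O(h\varepsilon).$$

*Proof.* Let $P_t(v)$ be the probability that a full walk from the root visits $v\in\mathcal V_l$. We have $\frac34\varepsilon s_l^{-2}\le\omega_l\le\varepsilon s_l^{-2}$ and $\varepsilon\le\frac14$. The two branches of Step 1 therefore give
$$\rho_t(v)\ge\frac{\varepsilon P_t(v)}{2s_l^2},\qquad \rho_t(v)\ge\frac{\varepsilon}{(h+1)|\mathcal V_l|}.$$
Recall that $\beta_t(v)=c_0\varepsilon^2s_l^{\nu-2}/\rho_t(v)$ and $|\mathcal V_l|s_l^\nu=O(1)$. The second inequality gives $\beta_t(v)=O(h\varepsilon s_l^{-2})$, which sums to $O(h)$ along any path. The first gives
$$\Gamma_t(o)=\sum_vP_t(v)\beta_t(v)\le2c_0\varepsilon\sum_l|\mathcal V_l|s_l^\nu=O(h\varepsilon).$$

For the last claim, condition on the first branch of Step 1 and on the drawn level $l$. The selected cell $v$ satisfies $\mathbb E\,L_t(v)=L_t(o)$. If $v$ is terminal, the loss is $L_t(v)$. Otherwise $v$ has level $l$, both $Y$ and $Y'$ are samples below $v$, and for $\lambda\in[0,1]$,
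$$F_t(\lambda Y+(1-\lambda)Y')\le\lambda F_t(Y)+(1-\lambda)F_t(Y')+\tfrac\kappa8\|Y-Y'\|^2 .$$
The expected excess over $L_t(o)$ is thus $O(\sum_l\omega_ls_l^2)=O(h\varepsilon)$. The second branch adds at most $2\sqrt d\,G\varepsilon$. ∎

When the cell $v$ is clear, we abbreviate $\pi_t(\cdot|v)$ to $\pi_t$ and $y_t(v)$ to $y_t$, and likewise for the delayed state.

**Lemma 8.** *If $v$ is terminal, then*
$$\mathbb E_t\hat g_t(v)=\nabla F_t(\bar y_t),\qquad\mathbb E_t\|\hat g_t(v)\|\le G,\qquad\mathbb E_t\|\hat g_t(v)\|^2\le G^2+\frac{G^2}{m\rho_t(v)}.$$
*If $v\in\mathcal V_l$ is non-terminal, put $g_t(w)=6\sqrt d\,Gs_l+L_t(w)-L_t(v)$. Then $0\le g_t(w)\le12\sqrt d\,Gs_l$, and*
$$\mathbb E_t\hat g_t(v,w)=\frac{\bar\pi_t(w)\,g_t(w)}{\max\{\pi_t(w),\bar\pi_t(w)\}},\qquad\sum_w\pi_t(w)\,\mathbb E_t\hat g_t(v,w)^2\le144\,dG^2s_l^2\Big(1+\frac{7^d}{m\rho_t(v)}\Big).$$

*Proof.* By Lemma 6, $0\le Z_i\le12\sqrt d\,Gs_l$. Given $Y$ and $Y'$, the inner product in $Z_i$ has mean $f_{i,t}(Y)-f_{i,t}(Y')$. All agents sample from the same distribution, so averaging over $i$ gives the first-moment claims.

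The second moment of an average of $m$ independent terms is at most its squared mean plus $m^{-2}$ times the sum of their second moments. At a terminal cell, each term has second moment at most $G^2/\rho_t(v)$. At a non-terminal cell, each has second moment at most
$$\frac{144\,dG^2s_l^2\,\bar\pi_t(w)}{\rho_t(v)\max\{\pi_t(w),\bar\pi_t(w)\}^2}.$$
Multiply by $\pi_t(w)$ and sum over the at most $7^d$ children. ∎

The next two lemmas hold for every realization and every interval $I$ of rounds.

**Lemma 9.** *Let $v\in\mathcal V_l$ be non-terminal, with a child $w^*$. Define*
$$\ell_t(w)=\hat g_t(v,w)+\max_{w'}\Gamma_t(w')-\Gamma_t(w)\ge0,\qquad X_t=\langle\pi_t,\ell_t\rangle-\ell_t(w^*)-\tfrac{\eta_l}2\langle\pi_t,\ell_t^2\rangle .$$
*Then $\sum_{t\in I}X_t\le O(\log T)/\eta_l$ and $\|\pi_{t+1}-\pi_t\|_1\le2\eta_l\langle\pi_t,\ell_t\rangle+2/T$.*

*Proof.* The update can be written $\pi'\propto\pi_te^{-\eta_l\ell_t}$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log(1-1/T)\ge-2/T$, we get
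$$\log\pi_{t+1}(w^*)-\log\pi_t(w^*)\ge\eta_lX_t-2/T .$$
Sum over $I$ and use $\pi_t(w^*)\ge7^{-d}/T$.

Next, the normalizer of $\pi'$ is at most one, so $\pi'(w)\ge\pi_t(w)(1-\eta_l\ell_t(w))$. Hence $\|\pi'-\pi_t\|_1\le2\eta_l\langle\pi_t,\ell_t\rangle$. Mixing with the uniform distribution adds at most $2/T$. ∎

For a terminal cell $v\in\mathcal V_l$, let $p=q$ if $l<h$, and let $p$ be the identity if $l=h$. Define
$$\Phi(u,y)=\sum_{j=1}^d\int_{u_j}^{y_j}\frac{p_j(\tau)-p_j(u_j)}{p_j'(\tau)}\,d\tau .$$
This is the Bregman divergence of [4], written in the original coordinates. Below, $\nabla\Phi$ denotes its gradient in $y$.

**Lemma 10.** *Let $v\in\mathcal V_l$ be terminal. For $u,y\in\mathcal K_v$, the map $\nabla\Phi(u,\cdot)$ is $\Lambda$-Lipschitz, and*
$$F_t(y)-F_t(u)\le\langle\nabla F_t(y),\nabla\Phi(u,y)\rangle+O(\varepsilon). \tag{8}$$
*Let $(u_t)_{t\in I}$ lie in $\mathcal K_v$ and have path-length $C_I$. Define*
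$$X_t=\langle\hat g_t(v),\nabla\Phi(u_t,y_t)\rangle-2\Lambda s_l^2\eta_l\|\hat g_t(v)\|^2 .$$
*Then $\sum_{t\in I}X_t\le O(1+C_I/s_l)/\eta_l$.*

*Proof.* The Hessian of $\Phi$ in $y$ is diagonal. Its entries are $1-(p_j(y_j)-p_j(u_j))p_j''(y_j)/p_j'(y_j)^2$, which are at most $\Lambda$ in absolute value. If $l<h$, (8) is the first inequality in (5). If $l=h$, it follows from weak convexity and $\|y-u\|^2\le4d\varepsilon$.

For any vector $g$, let $y^+=\Pi_{\mathcal K_v}[y-g]$. We claim that
$$\langle y^+-y+g,\nabla\Phi(u,y^+)\rangle\le0 .$$
If $l=h$, this is the usual projection inequality. If $l<h$, then $\mathcal K_v$ is a box, so $(y_j^+-y_j+g_j)(y_j^+-u_j)\le0$ in each coordinate. The $j$-th entry of $\nabla\Phi(u,y^+)$ has the sign of $y_j^+-u_j$, which proves the claim.

Using $\|y^+-y\|\le\|g\|$ and the Lipschitz bound twice, we obtain
$$\langle g,\nabla\Phi(u,y)\rangle\le\langle y-y^+,\nabla\Phi(u,y^+)\rangle+\Lambda\|g\|^2\le\Phi(u,y)-\Phi(u,y^+)+2\Lambda\|g\|^2 .$$
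With $g=s_l^2\eta_l\hat g_t(v)$, this reads
$$s_l^2\eta_lX_t\le\Phi(u_t,y_t)-\Phi(u_t,y_{t+1}).$$
On $\mathcal K_v\times\mathcal K_v$ we have $0\le\Phi\le O(s_l^2)$ and $|\partial\Phi/\partial u_j|\le W^2|y_j-u_j|=O(s_l)$. The right side therefore sums to at most $O(s_l^2+s_lC_I)$. ∎

**Proof of Theorem 3.** Every action after Algorithm 1 lies in the convex set $\hat{\mathcal X}$, so safety follows from Lemma 2. The failure of (4) contributes $O(mT\delta)=O(1)$ to the expected regret. From now on, condition on an outcome of Algorithm 1 satisfying (4).

Let $u_t'=\varepsilon x^s+(1-\varepsilon)u_t\in\hat{\mathcal X}$. This sequence has path-length at most $C$. With sums taken over the rounds after Algorithm 1,
$$\mathbf{Reg}_{j,T}=\underbrace{\text{regret during Algorithm 1}}_{\text{Term I}}+\underbrace{m\sum_t\big(F_t(x_{j,t})-F_t(u_t')\big)}_{\text{Term II}}+\underbrace{m\sum_t\big(F_t(u_t')-F_t(u_t)\big)}_{\text{Term III}}.$$

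**Terms I and III.** By the gradient bound, Term I is at most $O(m(N_0+D))=O(\varepsilon^{-2}\log(2nd/\delta)+mD)$. This also covers the case in which the horizon ends during Algorithm 1. Term III is at most $O(mT\varepsilon)$.

**Term II.** We proceed in four steps.

*Step 1: a slowly changing path of cells.* Set $z_{t,0}=0$. For $1\le l\le h$, keep $z_{t,l}=z_{t-1,l}$ if $\|u_t'-z_{t-1,l}\|_\infty\le s_l$. Otherwise, and for $t=1$, let $z_{t,l}$ be a nearest point of $s_l\mathbb Z^d$ to $u_t'$. Between consecutive choices of $z_{t,l}$, the comparator travels at least $s_l/2$. So $z_{t,l}$ changes at most $2C/s_l$ times.

Every cell $v_{t,l}=(l,z_{t,l})$ contains $u_t'$. Let $h_t$ be the first level at which this cell is terminal. Then $v_{t,0},\dots,v_{t,h_t}$ is a path from the root, and it is determined before the agents randomize in round $t$.

Put $V_t=L_t-\Gamma_t$, and define
$$r_{t,l}=\begin{cases}V_t(v_{t,l})-V_t(v_{t,l+1}),&l<h_t,\\ V_t(v_{t,l})-F_t(u_t'),&l=h_t,\\ 0,&l>h_t.\end{cases}$$
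Telescoping and Lemma 7 give
$$\mathbb E_tF_t(x_{j,t})-F_t(u_t')\le O(h\varepsilon)+\sum_{l=0}^hr_{t,l}. \tag{9}$$

Fix $l$. Split time into maximal *segments* on which the centers of all levels up to $\min\{l+1,h\}$ are constant. There are at most $J_l=1+8C/s_l$ segments. Throughout a segment, the same case in the definition of $r_{t,l}$ applies, with the same cells.

*Step 2: the delay.* Write $v=v_{t,l}$. In the three cases above, let $E_t$ equal $\|\pi_t-\bar\pi_t\|_1$, $\|y_t-\bar y_t\|$ and $0$, respectively.

By Lemmas 7–9, the conditional expected change of the state at $v$ from $\theta_t$ to $\theta_{t+1}$ is $O(h\eta_l+1/T)$. In the first $D_G$ rounds of a segment, we use $E_t=O(1)$. In its later rounds, $E_t$ is at most the sum of the preceding $D_G$ one-step changes at $v$, all of which occur within the segment. Therefore
$$\mathbb E\sum_tE_t=O\big(D(J_l+h\eta_lT)\big). \tag{10}$$

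*Step 3: the bonus cancels the variance.* Suppose first that $l<h_t$, and apply Lemma 9 with $w^*=v_{t,l+1}$. Put
$$\lambda_t(w)=g_t(w)+\max_{w'}\Gamma_t(w')-\Gamma_t(w)\in[0,O(h)].$$
This differs from $V_t(w)$ by a quantity independent of $w$. Since $V_t(v)=\langle\bar\pi_t,V_t\rangle-\beta_t(v)$,
$$r_{t,l}=\langle\bar\pi_t,\lambda_t\rangle-\lambda_t(w^*)-\beta_t(v).$$
Lemma 8 gives $\mathbb E_t\ell_t(w^*)\le\lambda_t(w^*)$. Because $ab/\max\{a,b\}=\min\{a,b\}$, it also gives
$$\mathbb E_t\langle\pi_t,\ell_t\rangle\ge\sum_w\min\{\pi_t(w),\bar\pi_t(w)\}\lambda_t(w)\ge\langle\bar\pi_t,\lambda_t\rangle-O(hE_t).$$
Finally, $\ell_t(w)^2\le2\hat g_t(v,w)^2+O(h^2)$. By Lemma 8 and the choice of $c_0$,
$$\tfrac{\eta_l}2\,\mathbb E_t\langle\pi_t,\ell_t^2\rangle\le\beta_t(v)+O(h^2\eta_l).$$
Together these yield
$$r_{t,l}\le\mathbb E_tX_t+O(hE_t+h^2\eta_l+\varepsilon). \tag{11}$$

Suppose next that $l=h_t$, and take $X_t$ from Lemma 10 with comparator $u_t'$. Here $r_{t,l}=F_t(\bar y_t)-F_t(u_t')-\beta_t(v)$. By (8) and Lemma 8,
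$$r_{t,l}\le\mathbb E_t\langle\hat g_t(v),\nabla\Phi(u_t',y_t)\rangle+G\Lambda E_t+O(\varepsilon)-\beta_t(v).$$
Also $2\Lambda s_l^2\eta_l\,\mathbb E_t\|\hat g_t(v)\|^2\le\beta_t(v)+O(\eta_l)$, so (11) holds again. For $l>h_t$, it holds with $X_t=0$.

*Step 4: summation.* Applying Lemmas 9 and 10 on each segment gives $\sum_tX_t\le O(J_l\log T)/\eta_l$ for every realization. With (10) and (11),
$$\mathbb E\sum_tr_{t,l}\le O\Big(\frac{J_l\log T}{\eta_l}+\varepsilon T+Dh^2\eta_lT+DhJ_l\Big).$$
Since $\sqrt\varepsilon\le s_l\le1$ and $\nu=\max\{k,3\}$,
$$\eta_l\le m\varepsilon^{3/2},\qquad\frac m{\eta_l}\le\varepsilon^{-2}+\varepsilon^{-k/2},\qquad\frac m{s_l\eta_l}\le\varepsilon^{-(\nu+1)/2},\qquad J_l\le1+\frac{8C}{\sqrt\varepsilon}.$$
Sum over $l$, insert the result in (9), multiply by $m$, and add Terms I and III. This proves (6).

**Tuning.** Let $N=mT$ and
$$\varepsilon_*=\max\Big\{\big(\tfrac{1+C}N\big)^{1/3},\ N^{-2/(k+2)},\ \big(\tfrac CN\big)^{2/(k+3)}\Big\}.$$
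Each of the exponents $\frac13$, $\frac2{k+2}$, $\frac2{k+3}$ is at least $\frac2{\nu+3}$, so (7) gives $\varepsilon_*\le(mD)^{-2}$. Take the least $h\ge1$ with $4^{-h}\le\varepsilon_*$. Then $mD\sqrt\varepsilon\le1$, and each term in the last factor of (6) is $O(N\varepsilon_*)=O(\mathcal R_k(N,C))$. ∎

### D. Lower Bound

The gradients must stay bounded, so we use compactly supported noise. Let $\mathcal D_k$ be the centered distribution on $[-1,1]^k$ with density $\prod_j\cos^2(\pi\xi_j/2)$.

**Lemma 11.** *Consider a finite sequence of observations, equal to $\xi_i+\mu_i$ under $\mathbb P$ and to $\xi_i+\mu_i'$ under $\mathbb P'$. The $\xi_i$ are independent with law $\mathcal D_k$. The shifts $\mu_i,\mu_i'$ are functions of the earlier observations and of an independent random seed. Let $S=\sum_i\|\mu_i-\mu_i'\|^2$. Then the joint laws of the seed and the observations satisfy*
$$\mathrm{TV}(\mathbb P,\mathbb P')\le5(\mathbb E_{\mathbb P}S)^{1/3}.$$

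*Proof.* The square root $\vartheta$ of the density is Lipschitz on $\mathbb R^k$, and
$$\|\vartheta(\cdot-\mu)-\vartheta\|_{L^2}^2\le\int\langle\mu,\nabla\vartheta\rangle^2=\tfrac{\pi^2}4\|\mu\|^2 .$$
So the Hellinger affinity of one observation is at least $1-2\|\mu_i-\mu_i'\|^2$.

Suppose $S\le\lambda$ along every history. Condition on the seed and induct on the number of observations, using $(1-2x)_+(1-2(\lambda-x))_+\ge1-2\lambda$ for $0\le x\le\lambda$. The total affinity is at least $1-2\lambda$, so the total variation is at most $2\sqrt\lambda$.

In general, let $\mathbb P''$ use $\mu_i'$ as long as the partial sum of $S$ through index $i$ is at most $\lambda$, and $\mu_i$ afterwards. Then
$$\mathrm{TV}(\mathbb P,\mathbb P'')\le2\sqrt\lambda,\qquad\mathrm{TV}(\mathbb P'',\mathbb P')\le\mathbb P''(S>\lambda)\le\mathbb E_{\mathbb P}S/\lambda+2\sqrt\lambda .$$
Take $\lambda=(\mathbb E_{\mathbb P}S)^{2/3}$, or let $\lambda\to0$ if this is zero. ∎

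**Proof of Theorem 4.** We first study a *base game* on $[-1,1]^k$ with no constraint and instant communication. Its actions are $z_{i,t}$. Its local losses $\varphi_{i,t}$ will have gradients and Hessians bounded by a constant depending only on $k$. We bound $\overline{\mathbf{Reg}}=\frac1m\sum_j\mathbf{Reg}_{j,T}$ from below, and write $N=mT$. The noises $\xi_{i,t}$ below are independent across agents and rounds.

**The first term.** Fix a smooth function $\chi:\mathbb R\to[-1,1]$ with $\chi(z)=\operatorname{sgn}z$ for $|z|\ge\frac12$. Use $J=1+\lfloor C/2\rfloor$ epochs of length $\tau=\lfloor T/J\rfloor$, and put $\alpha=(m\tau)^{-1/3}$. In each epoch, draw a fresh uniform sign $\sigma$ and set
$$\varphi_{i,t}(z)=(1-z_1^2)(1+\xi_{i,t}z_1)-\sigma\alpha\chi(z_1)+\sum_{j\ge2}z_j^2,\qquad\xi_{i,t}\sim\mathcal D_1 .$$
Leftover rounds keep the last sign. The first product is non-negative, so $u_t=\sigma e_1$ is the unique minimizer of every local loss. The path-length is at most $2(J-1)\le C$, and no round has negative regret.

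Fix an epoch and condition on its past. Let $M$ count the actions in it with $|z_1|<\frac12$. The epoch contributes at least
$$\mathbb E\Big[\tfrac34M+\alpha\sum_{j,t}\big(1-\sigma\chi((z_{j,t})_1)\big)\Big] \tag{12}$$
to $\mathbb E\,\overline{\mathbf{Reg}}$. The gradient at $z$ is a known function of $z$ and $\xi_{i,t}+\mu$. Here $\mu=-\sigma\alpha\chi'(z_1)/(1-3z_1^2)$ if $|z_1|<\frac12$, and $\mu=0$ otherwise. By Lemma 11, the laws under the two signs have total variation $O((\alpha^2\,\mathbb E[M\mid\sigma=1])^{1/3})$.

If this distance exceeds $\frac12$, the first part of (12) is $\Omega(\alpha^{-2})$. Otherwise $\mathbb E[\sigma\chi((z_{j,t})_1)]\le\frac12$ for every action, and the second part is at least $\alpha m\tau/2=\alpha^{-2}/2$. Summing over epochs gives
$$\mathbb E\,\overline{\mathbf{Reg}}=\Omega\big(J(m\tau)^{2/3}\big)=\Omega\big(N^{2/3}(1+C)^{1/3}\big).$$

**The second term.** Let $1/r\ge2$ be an integer. Divide $[-1,1]^k$ into $K=r^{-k}$ cubes of half-side $r$, with centers $z^{(a)}$ for $a\in[K]$. A *visit* to a cube is an action in its interior. Fix a smooth $\psi$ supported in $(-1,1)^k$, with $|\psi|\le1$ and $\psi(\pm e_1/2)=\mp1$, whose only minimizer is $e_1/2$. Put
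$$\psi_a(z)=r^2\psi\big((z-z^{(a)})/r\big).$$
These bumps have gradients $O(r)$ and Hessians $O(1)$.

Under $\mathbb P_0$, let $\varphi_{i,t}(z)=\langle\xi_{i,t},z\rangle$ with $\xi_{i,t}\sim\mathcal D_k$. Some cube $a$ receives at most $N/K$ visits in expectation. Under $\mathbb P_a$, add $\psi_a$ to every loss and use the comparator $z^{(a)}+re_1/2$. By Lemma 11,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_a)=O\big((Nr^{k+2})^{1/3}\big).$$
Choose $r=\Theta(N^{-1/(k+2)})$ so that this is at most $\frac14$. Under $\mathbb P_a$, at least $N/4$ actions then miss the cube in expectation. The noise is centered, so $\mathbb E\,\overline{\mathbf{Reg}}\ge Nr^2/4=\Omega(N^{k/(k+2)})$.

For (c), remove the noise and choose $r=\Theta(N^{-1/k})$ with $K\ge2N$. Under the zero loss, some cube $a$ is never visited with probability at least $\frac12$. The same is true under the fixed loss $\psi_a$, since the observations agree until the first visit. The regret is at least $Nr^2/2=\Omega(N^{1-2/k})$.

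**The third term.** Assume $C>0$. Let $c>0$ be a small constant, fixed below, and put $M=c/r^2$. Choose $r=\Theta((C/N)^{1/(k+3)})$ with a small enough implied constant that
$$4Nr^{k+3}/c\le C\qquad\text{and}\qquad M\ge m .$$
The second requirement can be met because (7) gives $(C/N)^{1/(k+3)}\le1/m$. We must force regret $\Omega(Nr^2)$.

Let $\tau=\lfloor KM/(2m)\rfloor\ge KM/(4m)$. If $\tau>T$, then $N=O(r^{-k-2})$, so $Nr^2=O(N^{k/(k+2)})$ and the second term suffices. Otherwise use $\lfloor T/\tau\rfloor$ epochs of length $\tau$. In leftover rounds, the losses are zero and the comparator does not move.

In each epoch, draw fresh independent uniform signs $\sigma_1,\dots,\sigma_K$. Call a cube *live* if it received fewer than $M$ visits in the earlier rounds of the epoch. Set
$$\varphi_{i,t}(z)=\sum_{a\text{ live}}\sigma_a\psi_a(z)+\langle\xi_{i,t},z\rangle .$$
The comparator is $u_t=z^{(I)}+\sigma_Ire_1/2$, where $I\in[K]$ is drawn uniformly once, independently of everything else. Its path-length is at most $rT/\tau\le4Nr^{k+3}/c\le C$.

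An epoch has at most $KM/2$ actions, so at least half of the cubes stay live throughout it. The index $I$ does not affect play. The comparator's expected global loss in the epoch is therefore at most $-m\tau r^2/2\le-KMr^2/8$.

The agents' average expected global loss in the epoch is $\sum_a\mathbb E[\sigma_aU_a]$, where $U_a$ is the sum of $\psi_a$ over the actions played while cube $a$ is live. The cube receives at most $M+m\le2M$ visits while live, so $|U_a|\le2Mr^2$.

Condition on earlier epochs and on all signs except $\sigma_a$. Lemma 11 applies with $S=O(Mr^2)=O(c)$. Fix $c$ so that the resulting total variation is at most $\frac1{32}$. Then $|\mathbb E[\sigma_aU_a]|\le Mr^2/16$.

Each epoch thus contributes at least $KMr^2/16\ge m\tau r^2/8$. In total,
$$\mathbb E\,\overline{\mathbf{Reg}}=\Omega(Nr^2)=\Omega\big(N^{\frac{k+1}{k+3}}C^{\frac2{k+3}}\big).$$
The largest of the three bounds is $\Omega(\mathcal R_k(N,C))$.

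**Weakly convex losses.** Take $k=d$ and multiply the base losses by a small constant, so that their gradients are bounded by $G$ and their Hessians by $\kappa$. This proves the theorem in the first setting.

**Hidden-convex losses.** Take $k=d-1$, and let $a$ now denote the constraint vector in the theorem. Write $x=(z,x_d)$ with $z\in[-1,1]^k$. Given a base loss $\varphi$, define
$$f(x)=c_1\Big(c_2\varphi(z)+\tfrac12-\langle a,x\rangle\Big).$$
In the coordinates $q(x)$, the function $-\langle a,x\rangle$ has a diagonal Hessian with entries $a_jq_j''/(q_j')^3$. These are bounded below by a positive constant. In the same coordinates, the Hessian of $\varphi$ is bounded. So $f\circ q^{-1}$ is convex for a small constant $c_2>0$, and a small constant $c_1>0$ ensures $\|\nabla f\|\le G$. Assumptions 1–3 and 5 hold, with $x^s=0$ and no measurement noise.

The map
$$\iota(z)=\Big(z,\ \frac{1/2-\sum_{j<d}a_jz_j}{a_d}\Big)$$
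is $2$-Lipschitz and takes values in $\mathcal X^s$. It satisfies $f(\iota(z))=c_1c_2\varphi(z)$, while $f(x)\ge c_1c_2\varphi(z)$ at every safe point $x=(z,x_d)$. Hence $\iota$ sends minimizers to minimizers over $\mathcal X^s$. It also sends comparators of path-length $C/2$ to comparators of path-length at most $C$.

The gradient $\nabla f(x)$ can be computed from $\nabla\varphi(z)$. Any algorithm for the constrained problem therefore defines a base-game algorithm, by dropping the last coordinate of each action. At unsafe points of $\mathcal B$ we have $\frac12-\langle a,x\rangle\ge-1$, and a safe algorithm plays such a point with probability at most $1/(mT)$. Consequently
$$\mathbb E\,\overline{\mathbf{Reg}}\ \ge\ c_1c_2\,\mathbb E\,\overline{\mathbf{Reg}}^{\,\mathrm{base}}-c_1 .$$
Apply the base-game bounds with budget $C/2$. For large $mT$ the additive constant is absorbed, which proves the theorem, including (a)–(c). ∎

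**Proof of Corollary 5.** If $d\le4$, then $k\le3$ and $\nu=3$. Taking $\varepsilon=\Theta((mT)^{-1/3})$ in (6) gives the first claim. Under (7), the first term of (3) dominates, so Theorem 3 and Theorem 4(a) give the minimax rate for both benchmarks.

If $d\ge5$, Theorem 4 with $C=1$ gives regret $\Omega(T^{d/(d+2)})=\Omega(T^{5/7})$. If $d\ge8$, Theorem 4(c) gives $\Omega(T^{1-2/(d-1)})=\Omega(T^{5/7})$ with $C_T^*=0$. ∎
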